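\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[bookmarks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\zo}{\{0,1\}}
\newcommand{\leqp}{\leq^{+}}
\newcommand{\geqp}{\geq^{+}}
\newcommand{\eqp}{=^{+}}
\newcommand{\val}{\mathrm{val}}

\title{Trading thickness for communication in Arthur--Merlin protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Romashchenko and Zimand proved lower bounds for Arthur--Merlin communication that decrease by $\log\rho$, where the thickness $\rho$ is the maximum number of overlapping rectangles. We ask whether a protocol in which Merlin cannot cheat can actually save these bits. For the task of exchanging the inputs it can, on every input. With public coins and no time bounds, the optimal cost of exchanging $n$-bit strings $x$ and $y$ with thickness $\rho$ is
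\[
\max\{C(x\mid y),\ C(y\mid x),\ C(x\mid y)+C(y\mid x)-\log\rho\},
\]
where $C$ is Kolmogorov complexity, and both the cost and $\log\rho$ are measured up to $O(n/\log n)$. So for unrestricted thickness the cost is the information distance between $x$ and $y$. With the same precision, we determine the trade-off for any constant number of parties, and the length of the longest secret key that they can obtain. In particular, the known bound $2n-\log\rho$ for bitwise XOR is asymptotically tight for all $\rho\le 2^n$. In contrast, for table lookup no amount of thickness saves more than $O(1)$ bits.
\end{abstract}

\section{Introduction}

Suppose that Alice has an $n$-bit string $x$, Bob has an $n$-bit string $y$, and each wants the other's string. By themselves they need $2n$ bits of communication. If Merlin, who knows both strings, is willing to help, then $n$ bits are enough: he announces $x\oplus y$. The trouble is that he must be trusted. If he announces any other string, Alice and Bob both compute a wrong answer and neither notices. They could compare fingerprints of their answers, but in an Arthur--Merlin (AM) protocol all coins are tossed in public before Merlin speaks, and he can choose a lie that has the right fingerprints.

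Romashchenko and Zimand~\cite{RZ} found an obstacle to any repair of this protocol. Once the coins are fixed, the inputs on which a given message of Merlin is accepted form a combinatorial rectangle. The \emph{thickness} $\rho$ is the largest number of these rectangles that have a cell in common.

\begin{theorem}[{\cite[Theorem 3.1 and Claim 5.1]{RZ}}]
\label{t:rz}
If $\Pi$ is a covering with rectangles of thickness $\rho$, and $t$ is the rectangle that it assigns to $(x,y)$, then
\begin{equation}
\label{e:rz}
I(x:y\mid t,\Pi)\le I(x:y\mid\Pi)+\log\rho+O(\log n).
\end{equation}
An AM protocol of thickness $\rho$ for $x\oplus y$ has cost at least $2n-\log\rho-O(1)$.
\end{theorem}

In~\cite{RZ}, as in the study of unambiguous AM protocols~\cite{GPW}, small thickness is a hypothesis that makes lower bounds provable. The term $\log\rho$ could be merely a weakness of the method. Indeed, it is not clear why overlapping rectangles should help Alice and Bob, since each additional rectangle through a cell gives Merlin one more opportunity to lie. We regard thickness as a resource and ask how much communication it buys when Merlin is not trusted.

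\medskip
\textbf{Our contributions.} We show that for the exchange of the inputs, inequality~\eqref{e:rz} gives the right rate on every individual input. Each bit of $\log\rho$ saves one bit of communication, until the cost reaches what a trusted Merlin would need.

\begin{theorem}[Main result for two parties, informally; see Theorem~\ref{t:main}]
\label{t:informal}
Consider public-coin AM protocols given by algorithms with no time bounds. The optimal cost of exchanging $n$-bit strings $x$ and $y$ with thickness $\rho$ is
\[
\max\{C(x\mid y),\ C(y\mid x),\ C(x\mid y)+C(y\mid x)-\log\rho\},
\]
up to $O(n/\log n)$ in the cost and in $\log\rho$. For given $n$ and $\rho$, one protocol attains this cost on all pairs. On each pair, with probability at least $1-1/n$, no message of Merlin leads to a wrong accepted answer.
\end{theorem}

The quantity $\max\{C(x\mid y),C(y\mid x)\}$ is the information distance of Bennett et al.~\cite{BGLVZ}. Up to a logarithmic term, it is the length of a shortest program that converts $x$ to $y$ and $y$ to $x$. Theorem~\ref{t:informal} says that, with public coins, such a program can be made verifiable by its two users at almost no extra length.

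The full theorem concerns \emph{omniscience}: each of a constant number of parties has a string, and all of them must learn all the strings. The optimal cost is a convex piecewise linear function of $\log\rho$. Its two endpoints are known from other models. At $\log\rho=0$ it is the cost of omniscience without Merlin, found by Csisz\'ar and Narayan~\cite{CN}, expressed through partitions by Chan and Zheng~\cite{CZ}, and transferred to Kolmogorov complexity in~\cite{RZkey}. For large $\rho$ it is the cost with a trusted broadcaster~\cite{WWW}, whose algorithmic counterpart is the information distance of a tuple~\cite{Vit}. To our knowledge, neither the curve between the endpoints nor the fact that an untrusted Merlin reaches the second endpoint on every tuple was known.

The lower bound is obtained by the method of~\cite{RZ}; the new part is the matching protocol. Its main component, in Section~\ref{s:add}, lets the parties verify the sum of their numbers with a message scarcely longer than one summand. For two parties this component is a reformulation of the dense Ruzsa--Szemer\'edi graphs of Alon, Moitra and Sudakov~\cite{AMS}. We extend it to more parties, each of whom sees only one summand. In Section~\ref{s:main} we combine it with hashing in the style of Slepian and Wolf~\cite{SW,Zim}.

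In Section~\ref{s:key} we give inequality~\eqref{e:rz} an operational meaning. Without Merlin, the longest secret key that Alice and Bob can agree on has length $I(x:y)$~\cite{RZkey}. With thickness $\rho$, and with the same precision as above, the length is $\min\{C(x),C(y),I(x:y)+\log\rho\}$. The key is secret from an observer of the protocol. Merlin knows it, but cannot change it.

Section~\ref{s:functions} treats specific functions. We show that the bound for XOR in Theorem~\ref{t:rz} is asymptotically tight for $\rho\le2^n$, and we find the trade-off for adding several integers. We also prove two lower bounds that hold for every thickness.

\section{Prerequisites and notation}
\label{s:prelim}

The number $\ell\ge2$ of parties is a constant, $n$ is sufficiently large, and logarithms are binary. From now on $x=(x_1,\ldots,x_\ell)$ is a tuple of $n$-bit strings. For $A\subseteq[\ell]$ we write $x_A=(x_i)_{i\in A}$ and $A^c=[\ell]\setminus A$. For a vector $R\in\mathbb R^\ell$ we write $R(A)=\sum_{i\in A}R_i$.

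We use plain Kolmogorov complexity $C$. The symbols $\leqp,\geqp,\eqp$ denote relations that hold up to $O(\log n)$. Hidden constants may depend on $\ell$, on the universal machine and on the algorithms under discussion. We use the chain rule $C(a,b\mid w)\eqp C(a\mid w)+C(b\mid a,w)$, valid for $a,b$ of polynomial length and arbitrary $w$. The strings $a$ with $C(a\mid w)\le k$ can be enumerated given $w$ and $k$, and there are fewer than $2^{k+1}$ of them.

\subsection{Arthur--Merlin protocols}

\begin{definition}
An AM protocol consists of a finite set $\Omega$ and partial functions $V_1,\ldots,V_\ell$.
\begin{enumerate}
\item The public coins $r$ are uniform in $\Omega$. Merlin sees $x$ and $r$ and broadcasts a message $t$.
\item Party $i$ accepts if $V_i(x_i,t,r)$ is defined, and this value is its output. The message is \emph{accepted} on $x$ if all parties accept.
\item The \emph{thickness} is the maximum, over all $x$ and all $r$, of the number of accepted messages. The \emph{worst-case cost} is the maximum length of an accepted message.
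\end{enumerate}
\end{definition}

For fixed $r$ and $t$, the inputs on which $t$ is accepted form a rectangle. Any conversation among the parties can be included in $t$, with each party checking its own part. We ignore the $\ell$ bits needed to announce acceptance.

\begin{definition}
\label{d:sound}
An input $x$ is \emph{good} for $r$, with respect to a function $f$, if some message is accepted on $x$ and every message accepted on $x$ makes all parties output $f(x)$. The protocol computes $f$ with error $\epsilon$ if each $x$ is good with probability at least $1-\epsilon$. \emph{Omniscience} is the function $f(x)=x$.
\end{definition}

\begin{remark}
The formal definition in~\cite{RZ} constrains only the message of the honest Merlin, which is enough for the lower bounds proved there. For upper bounds it is essential to constrain every accepted message. Also, \cite{RZ} requires the rectangles to cover the domain. This can be arranged by adding the whole domain as one more rectangle, meaning that Merlin gives up.
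\end{remark}

A \emph{uniform} protocol is a family indexed by $n$ and by other parameters of $O(\log n)$ bits, in which $\Omega$ is computable from the parameters, the $V_i$ are partial computable, and messages and outputs have polynomial length. As in~\cite{RZkey}, the algorithms need not halt. Here a party that does not halt does not accept.

\begin{lemma}
\label{l:coins}
Let $r$ be uniform in a finite set computable from $O(\log n)$ bits. For all $x$ and $w$, with probability at least $1-1/n$ we have $C(x\mid w,r)\geqp C(x\mid w)$.
\end{lemma}
\begin{proof}
Let $k=O(n)$. Fewer than $n2^k$ tuples $x'$ satisfy $\Pr_r[C(x'\mid w,r)<k]>1/n$, and they can be enumerated given $w$ and $O(\log n)$ bits. So each of them has $C(x'\mid w)\leqp k$. If $k=C(x\mid w)-\lceil c\log n\rceil$ for a large constant $c$, then $x$ is not among them.
\end{proof}

\section{The addition protocol}
\label{s:add}

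\begin{theorem}
\label{t:add}
For all integers $s\ge0$ and $L\ge1$, there is a protocol, computable from $s$ and $L$, that computes the sum of $\ell$ integers $v_i\in[0,2^s)$ with error $2^{-L}$ and worst-case cost
\[
s+O\Big(L+\frac{s}{\log(2+s/L)}\Big).
\]
The output is determined by $t$ and $r$. On each input, with probability at least $1-2^{-L}$, exactly one message is accepted.
\end{theorem}

\begin{remark}
The geometric idea is that of~\cite{AMS}, which builds on Fox and Loh~\cite{FL}. Alon and Shraibman~\cite{AS} put it in the form of a number-on-the-forehead protocol. In those arguments a summand is tested against the value that the claimed sum forces on the one remaining summand. When $\ell\ge3$ and each party sees only its own number, no party can compute such a value. We use tests that involve one summand at a time, followed by a linear checksum.
\end{remark}

\begin{proof}
Let $q$ be the least odd integer with $q\ge3+(s/L)^{1/8}$, and put
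\[
d=1+\lfloor s/\log q\rfloor,\qquad Q=q^d>2^s,\qquad \theta=\lceil\ell^2q^2\sqrt{dL}\,\rceil.
\]
Let $W=\{-\frac{q-1}2,\ldots,\frac{q-1}2\}^d$. The linear map $\val(w)=\sum_{a=1}^d w(a)q^{a-1}$ induces a bijection from $W$ to the residues modulo $Q$.

\begin{claim}
\label{c:checksum}
There are a prime $p<2^{2d+2\theta+1}$ and a linear map $\varphi:\mathbb Z^d\to\mathbb Z_p$ such that $\varphi(e)\ne0$ whenever $0<\|e\|^2\le2\theta$.
\end{claim}
\begin{proof}[Proof of the claim]
Such a vector has $\sum_a|e(a)|\le2\theta$. Hence there are at most $2^d\binom{d+2\theta}{d}\le2^{2d+2\theta}$ of them. Take a prime $p$ between $2^{2d+2\theta}$ and twice this number. Each of the vectors is nonzero modulo $p$, so a random linear map vanishes on it with probability $1/p$. The union bound gives the claim.
\end{proof}
We fix the first such $p$ and $\varphi$ found by exhaustive search.

\emph{The protocol.} The coins are independent uniform numbers $r_1,\ldots,r_\ell$ in $\{0,\ldots,Q-1\}$. Party $i$ computes the unique $w_i\in W$ and $k_i\in\{0,1,2\}$ with
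\[
v_i+r_i=\val(w_i)+k_iQ.
\]
Merlin sends a vector $z\in\mathbb Z^d$ with entries of absolute value at most $\ell(q-1)/2$, which he claims to be $\sum_iw_i$. For each $i$ he also sends the record
\[
k_i,\qquad a_i=\|w_i\|^2,\qquad b_i=\langle w_i,z\rangle,\qquad c_i=\varphi(w_i).
\]
Party $i$ checks its own record, using the claimed $z$. Every party also checks that
\begin{equation}
\label{e:tests}
\|z\|^2-2\sum_ib_i+\sum_ia_i\le\theta
\qquad\text{and}\qquad
\sum_ic_i=\varphi(z).
\end{equation}
If the checks succeed, the party outputs $\val(z)+Q\sum_ik_i-\sum_ir_i$. This equals $\sum_iv_i$ when $z=\sum_iw_i$ and the records are correct.

\emph{Correctness.} Let $Y=\sum_{i\ne j}\langle w_i,w_j\rangle$. This number does not depend on Merlin's message. The vectors $w_i$ are independent and uniform in $W$. Therefore $Y$ is a sum of $d$ independent terms, one per coordinate, each with mean zero and absolute value at most $\ell^2q^2/4$. By Hoeffding's inequality,
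\[
\Pr[|Y|>\theta]\le2\exp\Big(-\frac{8\theta^2}{d\ell^4q^4}\Big)\le2e^{-8L}\le2^{-L}.
\]
Suppose that $|Y|\le\theta$. Take any message with correct records, and let $e=\sum_iw_i-z$. Expanding the square gives
\begin{equation}
\label{e:square}
\|e\|^2=Y+\Big(\|z\|^2-2\sum_ib_i+\sum_ia_i\Big).
\end{equation}
If $e=0$, the expression in parentheses equals $-Y\le\theta$, so both tests in~\eqref{e:tests} succeed. Conversely, if both tests succeed, then $\|e\|^2\le2\theta$ by~\eqref{e:square}, and $\varphi(e)=0$. Claim~\ref{c:checksum} gives $e=0$. Thus the honest message is the only accepted one.

\emph{Cost.} The vector $z$ takes $\lceil d\log(\ell q)\rceil=s+O(d+\log q)$ bits, and the records take $O(d+\theta+\log(dq))$ bits. The total is $s+O(d+\theta)$. Put $u=s/L$. Then $d=O(1+s/\log(2+u))$. Also $d\le L(1+u)$ and $q^2=O((1+u)^{1/4})$, so
\[
\theta=O\big(L(1+u)^{3/4}\big)=O\big(L+s/\log(2+u)\big).\qedhere
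\]
\end{proof}

\section{The trade-off for omniscience}
\label{s:main}

Let $D(x)=\max_iC(x\mid x_i)$, and define
\begin{equation}
\label{e:E}
E_s(x)=\max\bigg\{D(x),\ \max_P\frac{\sum_{A\in P}C(x\mid x_A)-s}{|P|-1}\bigg\}.
\end{equation}
Here and in similar formulas, $P$ ranges over the partitions of $[\ell]$ into at least two nonempty parts. Our loss of precision is
\[
\Delta(s)=\log n+\frac{s}{\log(2+s/\log n)}.
\]
This function is increasing. It is $O(n/\log n)$ for $s=O(n)$, and it is $o(s)$ when $s/\log n\to\infty$.

\begin{theorem}
\label{t:main}
Let $s$ be an integer parameter with $0\le s\le2\ell n$.
\begin{enumerate}
\item There is a uniform protocol for omniscience with error $1/n$ and thickness at most $2^{s+O(\Delta(s))}$ such that, for every $x$, with probability at least $1-1/n$ some accepted message has length at most
\[
E_s(x)+O\big(\Delta(\min\{s,D(x)\})\big).
\]
\item In any uniform protocol of thickness at most $2^s$, for every $x$, with probability at least $1-1/n$ every accepted message that makes all parties output $x$ has length at least $E_s(x)-O(\log n)$.
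\end{enumerate}
\end{theorem}

The parties are not given any information about the complexities of their strings. Since $E_s(x)\ge D(x)$, the length in part~1 is $(1+o(1))E_s(x)$ whenever $E_s(x)/\log n\to\infty$. For $s\ge D(x)$ we have $E_s(x)\eqp D(x)$, and the proof of the lower bound $D(x)$ will not use thickness. So larger values of $s$ bring nothing new. For $\ell=2$ we obtain Theorem~\ref{t:informal}.

\begin{example}
Let $x$ be a random triple of collinear points in the plane over the field with $2^k$ elements, as in~\cite{RZkey}. One, two and three points have complexities $2k$, $4k$ and $5k$, up to logarithmic terms. Hence $E_s(x)\eqp\max\{3k,(9k-s)/2\}$. The cost falls from $4.5k$ to $3k$, at the rate of half a bit for each bit of $\log\rho$.
\end{example}

\subsection{The lower bound}

We bound the information in any common output of the parties. Inequality~\eqref{e:clones} below is the multi-party inequality of~\cite[Theorem 7.1]{RZ}, applied to groups of parties. We repeat the argument with clones from~\cite{RZkey,RZ} (see also~\cite{KRV}) because our rectangles are only enumerable.

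\begin{lemma}
\label{l:common}
Consider a uniform protocol of thickness at most $2^s$, where $s\le2\ell n$. Suppose that $C(x\mid r)\geqp C(x)$, that $t$ is accepted on $x$, and that all parties output the same string $z$. Then
\[
C(z\mid t,r)\leqp C(x)-E_s(x).
\]
\end{lemma}
\begin{proof}
We write $C_r$ for complexity with $r$ added to the condition. Party $i$ computes $z$ from $x_i$, $t$ and $r$, so
\begin{equation}
\label{e:single}
C_r(z\mid t)\leqp C(x_i)\eqp C(x)-C(x\mid x_i).
\end{equation}

Now fix a partition $P$. For $A\in P$, call $x'_A$ a clone of $x_A$ if all parties in $A$ accept $t$ on $x'_A$ and $C_r(x'_A)\le C_r(x_A)$. The clones include $x_A$, and they can be enumerated given $t$, $r$ and $O(\log n)$ bits. So there are at least $2^{C_r(x_A\mid t)-O(\log n)}$ of them. By counting, we can choose one clone for each part so that the resulting tuple $x'$ has $C_r(x'\mid t)\geqp\sum_AC_r(x_A\mid t)$.

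The messages accepted on $x'$ include $t$, can be enumerated, and number at most $2^s$. Hence $C_r(t\mid x')\leqp s$. Applying the chain rule to $C_r(x',t)$ in both orders, we get
\begin{equation}
\label{e:clones}
C_r(t)+\sum_{A\in P}C_r(x_A\mid t)\leqp C_r(x',t)\leqp\sum_{A\in P}C(x_A)+s.
\end{equation}
Each $x_A$ determines $z$ given $t$ and $r$, so
\[
\sum_{A\in P}C_r(x_A\mid t)\eqp|P|\,C_r(z\mid t)+\sum_{A\in P}C_r(x_A\mid z,t)
\geqp(|P|-1)\,C_r(z\mid t)+C_r(x\mid t).
\]
We substitute this in~\eqref{e:clones}, and use $C_r(t)+C_r(x\mid t)\geqp C_r(x)\geqp C(x)$ and $C(x_A)\eqp C(x)-C(x\mid x_A)$. The result is
\[
C_r(z\mid t)\leqp C(x)-\frac{\sum_{A\in P}C(x\mid x_A)-s}{|P|-1}.
\]
Together with~\eqref{e:single}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, part 2]
By Lemma~\ref{l:coins}, with probability at least $1-1/n$ we have $C(x\mid r)\geqp C(x)$. Then Lemma~\ref{l:common} with $z=x$ gives
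\[
C(x)\leqp C(x\mid r)\leqp|t|+C(x\mid t,r)\leqp|t|+C(x)-E_s(x).\qedhere
\]
\end{proof}

\subsection{The matching protocol}

Merlin will send an $R_i$-bit hash of each $x_i$, and the sum of $\ell$ further hashes of $\sigma$ bits each. The individual hashes are checked by their owners and create no thickness. The sum does create thickness, but it helps to detect a change in any of the strings. The next lemma chooses the lengths $R_i$. Its proof is the standard uncrossing argument for submodular functions; for $\sigma=0$ it corresponds to the partition formula of~\cite{CZ}.

\begin{lemma}
\label{l:rates}
Let $h$ be a nondecreasing submodular function on the subsets of $[\ell]$, and put $g(A)=h([\ell])-h(A)$. Let $0\le\sigma\le\max_ig(\{i\})$ and
\[
E=\max\bigg\{\max_ig(\{i\}),\ \max_P\frac{\sum_{A\in P}g(A)-\sigma}{|P|-1}\bigg\}.
\]
There is a nonnegative vector $R^*$ such that $R^*([\ell])=E-\sigma$ and $R^*(B)+\sigma\ge g(B^c)$ for all $B\ne[\ell]$.
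\end{lemma}
\begin{proof}
The function $F(A)=E-g(A)$ is submodular, and it is nonnegative on nonempty sets. Choose a nonnegative vector $R$ that maximizes $R([\ell])$ subject to $R(A)\le F(A)$ for all nonempty $A$. Call a nonempty set tight if equality holds. By maximality, every $i$ lies in a tight set. If tight sets $A$ and $A'$ intersect, then
\[
R(A\cup A')=F(A)+F(A')-R(A\cap A')\ge F(A)+F(A')-F(A\cap A')\ge F(A\cup A'),
\]
so their union is tight. Thus the maximal tight sets form a partition $P_0$ of $[\ell]$. If $|P_0|=1$, then $R([\ell])=E$. Otherwise, by the definition of $E$,
\[
R([\ell])=|P_0|\,E-\sum_{A\in P_0}g(A)\ge E-\sigma.
\]
Since $E-\sigma\ge0$, we can scale $R$ down to a vector $R^*$ with total $E-\sigma$. For $B\ne[\ell]$ we then have $R^*(B)+\sigma=E-R^*(B^c)\ge E-F(B^c)=g(B^c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}, part 1]
Put $\Lambda=\lceil(\ell+3)\log n\rceil$. A \emph{header} is a tuple of integers $(\sigma,R_1,\ldots,R_\ell)$ with $0\le\sigma\le s$ and $0\le R_i\le2\ell n$. There are $O(n^{\ell+1})$ headers. A tuple $x'$ of $n$-bit strings \emph{fits} the header if
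\begin{equation}
\label{e:fits}
C(x'\mid x'_{B^c})\le R(B)+\sigma-\Lambda\qquad\text{for all nonempty }B\ne[\ell].
\end{equation}
The tuples that fit a given header can be enumerated.

\emph{The protocol.} The coins specify independent random affine maps $H_i,G_i:\zo^n\to\zo^{2\ell n}$ over the two-element field, for $i\in[\ell]$. Given a header, let $u_i(x_i)$ be the first $R_i$ bits of $H_i(x_i)$, and let $v_i(x_i)$ be the integer written by the first $\sigma$ bits of $G_i(x_i)$. For each $\sigma\le s$ there are also independent coins for the protocol of Theorem~\ref{t:add}, with $\sigma$-bit summands and $L=\lceil3\log n\rceil$.

Merlin sends a header, strings $u_1,\ldots,u_\ell$, and a message for the addition protocol. Party $j$ does the following.
\begin{enumerate}
\item It checks that $u_j=u_j(x_j)$.
\item It runs its part of the addition protocol on the input $v_j(x_j)$. If that part accepts, let $S$ be the output.
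\item It enumerates the tuples $x'$ that fit the header, until it finds one with
\[
x'_j=x_j,\qquad u_i(x'_i)=u_i\ \text{ for all }i,\qquad \sum_iv_i(x'_i)=S.
\]
It then accepts and outputs $x'$.
\end{enumerate}

\emph{Thickness.} In an accepted message, the strings $u_i$ are determined by $x$, $r$ and the header. The remaining part has at most $s+O(\Delta(s))$ bits. So at most $O(n^{\ell+1})\cdot2^{s+O(\Delta(s))}=2^{s+O(\Delta(s))}$ messages are accepted.

\emph{Merlin cannot cheat.} Fix $x$. A \emph{rival} of $x$ for a header is a tuple $x'\ne x$ that fits the header, agrees with $x$ in at least one component, and has the same hashes $u_i$ and the same sum of the $v_i$ as $x$. We do not assume that $x$ itself fits the header.

\begin{claim}
\label{c:rival}
With probability $1-O(n^{-2})$, the tuple $x$ has no rival for any header.
\end{claim}
\begin{proof}[Proof of the claim]
Fix a header and a nonempty set $B\ne[\ell]$. Consider the tuples $x'$ that fit the header and differ from $x$ exactly in the components in $B$. They have $x'_{B^c}=x_{B^c}$, so by~\eqref{e:fits} there are at most $2^{R(B)+\sigma-\Lambda+1}$ of them.

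A random affine map takes independent uniform values at two distinct points. So such an $x'$ has the same hashes $u_i$ as $x$ with probability $2^{-R(B)}$. Next take some $i\in B$, and condition on $G_i(x_i)$ and on all the maps other than $G_i$. The number $v_i(x'_i)$ is still uniform, so the two sums agree with probability at most $2^{-\sigma}$. The union bound over $x'$, $B$ and the header gives $O(n^{\ell+1}2^{-\Lambda})=O(n^{-2})$.
\end{proof}

The summands $v_i(x_i)$ depend on the header only through $\sigma$, and they are independent of the coins for addition. So with probability $1-O(n^{-2})$ they form a good input of the addition protocol for every $\sigma$. Assume this event and the event of Claim~\ref{c:rival}. In any accepted message, the strings $u_i$ and the sum $S$ are then the true values for $x$. An output other than $x$ would be a rival. Hence all parties output $x$.

\emph{A short message is accepted.} Under the same two events, if $x$ fits a header, then the honest message with this header is accepted. It remains to choose the header. Put $h(\emptyset)=0$ and, for nonempty $A$,
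\[
h(A)=C(x_A)+c\,|A|\,(2\ell-|A|)\log n.
\]
The function $A\mapsto C(x_A)$ is nondecreasing and submodular up to $O(\log n)$. The added term grows by at least $c\log n$ when $A$ grows. For incomparable sets $A,A'$, it satisfies the submodular inequality with slack $2c\,|A\setminus A'|\,|A'\setminus A|\log n$. So for a large constant $c$, the function $h$ is exactly nondecreasing and submodular. Moreover $g(A)=h([\ell])-h(A)\eqp C(x\mid x_A)$.

Apply Lemma~\ref{l:rates} with $\sigma=\min\{s,\lfloor\max_ig(\{i\})\rfloor\}$. Then $\sigma\eqp\min\{s,D(x)\}$, and so $E\eqp E_\sigma(x)\eqp E_s(x)$. Let $R_i=\lceil R_i^*+c'\log n\rceil+\Lambda$, for a large constant $c'$. By the lemma, $x$ satisfies~\eqref{e:fits}. Subadditivity of $h$ gives $E\le h([\ell])\leqp\ell n$, so $R_i\le2\ell n$ and the header is legal. The honest message has length at most
\[
O(\log n)+R([\ell])+\sigma+O(\Delta(\sigma))\le E_s(x)+O\big(\Delta(\min\{s,D(x)\})\big).\qedhere
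\]
\end{proof}

\section{Application to secret key agreement}
\label{s:key}

Following~\cite{RZkey}, a secret key is a common output that is almost incompressible given everything public, which here means $t$ and $r$. Merlin knows the inputs, so nothing can be hidden from him. What we can require is that he is unable to make the parties disagree or to influence the key. Define
\[
K_s(x)=\min\bigg\{\min_iC(x_i),\ \min_P\frac{\sum_{A\in P}C(x_A)-C(x)+s}{|P|-1}\bigg\}.
\]
By the chain rule, $K_s(x)\eqp C(x)-E_s(x)$. For two parties, $K_s(x)$ is the minimum of $C(x_1)$, $C(x_2)$ and $I(x_1:x_2)+s$.

\begin{theorem}
\label{t:key}
Let $s$ be an integer parameter with $0\le s\le2\ell n$.
\begin{enumerate}
\item There are a constant $c$ and a uniform protocol, with an additional parameter $k$ and thickness at most $2^{s+O(\Delta(s))}$, with the following property. If $0\le k\le K_s(x)-c\Delta(s)$, then with probability $1-O(1/n)$ all messages accepted on $x$ make all parties output the same $k$-bit string $z$, and the honest message $t$ is accepted and satisfies $C(z\mid t,r)\geqp k$.
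\item In any uniform protocol of thickness at most $2^s$, for every $x$, with probability at least $1-1/n$ every accepted message $t$ that gives a common output $z$ satisfies $C(z\mid t,r)\leqp K_s(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 follows from Lemmas~\ref{l:coins} and~\ref{l:common}.

For part 1 we use omniscience followed by hashing, as in~\cite{CN,RZkey}. The coins are $r=(r_0,J)$, where $r_0$ serves the protocol of Theorem~\ref{t:main} and $J:\zo^{\ell n}\to\zo^{2\ell n}$ is an independent random affine map. Each party applies $J$ to the tuple it has decoded and outputs the first $k$ bits. With probability $1-O(1/n)$, every accepted message makes all parties decode $x$.

Let $t$ be the honest message, which does not depend on $J$. Put $w=(t,r_0)$ and $\kappa=C(x\mid w)$. By Lemma~\ref{l:coins} and Theorem~\ref{t:main}, with probability $1-O(1/n)$,
\[
\kappa\geqp C(x\mid r_0)-|t|\ge K_s(x)-O(\Delta(s)).
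\]
So $\kappa\ge k$ if $c$ is large enough. Fix such an $r_0$, and let $z^*$ be the first $\kappa+\lceil\log n\rceil+1$ bits of $J(x)$. With probability at least $1-1/n$ over $J$, no other tuple $x'$ with $C(x'\mid w)\le\kappa$ gives the same prefix. In that case $x$ can be found from $z^*$, $w$, $J$ and $\kappa$. Using Lemma~\ref{l:coins} once more, with probability $1-O(1/n)$ we have
\[
C(z^*\mid w,J)\geqp C(x\mid w,J)\geqp\kappa\eqp|z^*|.
\]
The key $z$ is a prefix of $z^*$, so $C(z\mid w,J)\geqp k$.
\end{proof}

\section{Bounds for specific functions}
\label{s:functions}

In this section we use worst-case cost, and protocols need not be uniform.

\begin{theorem}
\label{t:sum}
\hfill
\begin{enumerate}
\item For every integer $0\le s\le n$, the sum of $\ell$ integers of $n$ bits has a protocol with error $1/n$, thickness at most $2^{s+O(\Delta(s))}$ and cost at most $\ell n-(\ell-1)s+O(\Delta(s))$. For $\ell=2$, the same holds for every function of two $n$-bit strings.
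\item Every protocol with error $1/3$ and thickness $\rho$ for this sum, or for the bitwise XOR of $\ell$ strings of $n$ bits, has cost at least $\max\{n,\ \ell n-(\ell-1)\log\rho\}-O(1)$.
\end{enumerate}
\end{theorem}

So the cost of two-party XOR is $\max\{n,2n-\log\rho\}$, up to $O(n/\log n)$. For $\ell=2$, part 2 is in~\cite{RZ}.

\begin{proof}
For part 1, Merlin sends the $n-s$ high bits of every input, and each party checks its own. The low parts are added by Theorem~\ref{t:add} with $L=\lceil\log n\rceil$. Only this second portion of the message contributes to the thickness. If $\ell=2$, each party recovers the other's input by subtraction.

For part 2, let $N=2^n$ and fix $r$ for which at least $\frac23N^\ell$ inputs are good. Let $M$ be the number of messages accepted on some input. Two good inputs that differ in exactly one component cannot accept the same message: the function values differ, while some party has the same input in both. Some axis-parallel line has at least $\frac23N$ good inputs, so $M\ge\frac23N$.

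For the same reason, a rectangle $T=T_1\times\cdots\times T_\ell$ of the protocol contains at most $|T|/\max_i|T_i|\le|T|^{1-1/\ell}$ good inputs. Also $\sum_T|T|\le\rho N^\ell$. By H\"older's inequality,
\[
\tfrac23N^\ell\le\sum_T|T|^{1-1/\ell}\le M^{1/\ell}(\rho N^\ell)^{1-1/\ell},
\]
and therefore $M\ge(2/3)^\ell N^\ell/\rho^{\ell-1}$.
\end{proof}

\begin{remark}
In the protocol of part 1, each cell lies in exactly one rectangle with probability at least $1-1/n$. All the overlap is concentrated on the few remaining cells, and the coins make it unlikely that the actual input is among them. Consequently, the maximum thickness in the bound for XOR cannot be replaced by the thickness of a typical cell.
\end{remark}

\subsection{Comparison with a trusted Merlin}

For omniscience and for addition, enough thickness makes an untrusted Merlin asymptotically as efficient as a trusted one. We end with two limits to this statement.

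First, it does not extend to all functions. In \emph{table lookup}, Alice has $a\in[N]$, where $N=2^n$, Bob has a table $\beta:[N]\to[N]$, and both must output $(a,\beta(a))$. As in the exchange of two strings, there is a deterministic protocol in which each party sends $n$ bits. Each party has only $N$ candidates for the answer, so for error $1/3$ a trusted Merlin needs only a hash of $n+O(1)$ bits.

\begin{theorem}
Every protocol with error $1/3$ for table lookup has cost at least $2n-O(1)$, whatever its thickness.
\end{theorem}
\begin{proof}
Fix $r$ for which at least $2/3$ of the inputs are good, and let $S_\beta=\{a:(a,\beta)\text{ is good}\}$. At least a third of the tables have $|S_\beta|\ge N/2$. So there are a set $S$ with $|S|\ge N/2$ and a family $\mathcal B$ of at least $N^N/(3\cdot2^N)$ tables such that $S_\beta=S$ for all $\beta\in\mathcal B$. Let $U_a=\{\beta(a):\beta\in\mathcal B\}$. Counting the tables gives $\prod_{a\in S}|U_a|\ge N^{|S|}/(3\cdot2^N)$. By the inequality of arithmetic and geometric means,
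\[
\sum_{a\in S}|U_a|\ge|S|\cdot N\cdot(3\cdot2^N)^{-2/N}\ge N^2/24.
\]
For each $a\in S$ and $b\in U_a$, choose a table $\beta\in\mathcal B$ with $\beta(a)=b$ and a message accepted on $(a,\beta)$. Suppose that $(a,b)$ and $(a',b')$, with tables $\beta$ and $\beta'$, get the same message. It is then accepted on the good input $(a,\beta')$, where Alice outputs $(a,b)$ and Bob outputs $(a',b')$. So the two pairs are equal. Hence there are at least $N^2/24$ messages.
\end{proof}

Second, the loss in Theorem~\ref{t:add} cannot be made logarithmic. A \emph{corner} over an abelian group $G$ is a triple $(a,b),(a+e,b),(a,b+e)$ with $e\ne0$. Jaber et al.~\cite{JLLOS} proved that, for finite $G$, a subset of $G\times G$ with no corner has size at most $|G|^2\exp(-(\log|G|)^{\Omega(1)})$. The use of corners for communication lower bounds goes back to~\cite{CFL}.

\begin{theorem}
Consider a protocol with error $1/3$ for the sum of two $n$-bit integers, in which the output is determined by $t$ and $r$. Its cost is at least $n+n^{\Omega(1)}$, whatever its thickness.
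\end{theorem}
\begin{proof}
Let $N=2^n$, and fix $r$ with at least $\frac23N^2$ good pairs. For each value $S$ of the sum that occurs on a good pair, let $n_S\le N$ be the number of such pairs and $M_S$ the number of messages with output $S$. Let $M=\sum_SM_S$. For each $S$, choose a message accepted on at least $n_S/M_S$ good pairs with sum $S$, and put these pairs in a set $\mathcal A$. By the Cauchy--Schwarz inequality and $\sqrt{n_S}\ge n_S/\sqrt N$,
\[
|\mathcal A|\ge\sum_S\frac{n_S}{M_S}\ge\frac{(\sum_S\sqrt{n_S})^2}{M}\ge\frac{4N^3}{9M}.
\]
Suppose that $\mathcal A$ contains a corner over $\mathbb Z_{2N}$. All coordinates are in $[0,N)$, so it is also a corner over the integers. The pairs $(a+e,b)$ and $(a,b+e)$ have the same sum, so they accept the same chosen message. This message is then accepted on the good pair $(a,b)$ with the wrong output $a+b+e$, a contradiction. Thus $|\mathcal A|\le4N^2\exp(-n^{\Omega(1)})$, and $M\ge N\exp(n^{\Omega(1)})$.
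\end{proof}

We do not know the optimal precision in Theorem~\ref{t:main}. In a protocol that exchanges two strings, the good cells of each rectangle form an induced matching in the bipartite graph of all good cells. So already for two independent random strings, this is a question about the density of Ruzsa--Szemer\'edi graphs.

\begin{thebibliography}{99}

\bibitem{AMS} N.~Alon, A.~Moitra and B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012. arXiv:1111.0253.

\bibitem{AS} N.~Alon and A.~Shraibman. Algorithmic number on the forehead protocols yielding dense Ruzsa--Szemer\'edi graphs and hypergraphs. arXiv:2001.00387, 2020.

\bibitem{BGLVZ} C.~H. Bennett, P.~G\'acs, M.~Li, P.~Vit\'anyi and W.~H. Zurek. Information distance. \emph{IEEE Trans. Inform. Theory}, 44(4), 1998.

\bibitem{CZ} C.~Chan and L.~Zheng. Mutual dependence for secret key agreement. In \emph{CISS}, 2010.

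\bibitem{CFL} A.~K. Chandra, M.~L. Furst and R.~J. Lipton. Multi-party protocols. In \emph{STOC}, 1983.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan. Secrecy capacities for multiple terminals. \emph{IEEE Trans. Inform. Theory}, 50(12), 2004.

\bibitem{FL} J.~Fox and P.-S. Loh. On a problem of Erd\H{o}s and Rothschild on edges in triangles. \emph{Combinatorica}, 32(6), 2012.

\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Zero-information protocols and unambiguity in Arthur--Merlin communication. \emph{Algorithmica}, 76(3), 2016.

\bibitem{JLLOS} M.~Jaber, Y.~P. Liu, S.~Lovett, A.~Ostuni and M.~Sawhney. Quasipolynomial bounds for the corners theorem. arXiv:2504.07006, 2025.

\bibitem{KRV} T.~Kaced, A.~Romashchenko and N.~Vereshchagin. A conditional information inequality and its combinatorial applications. \emph{IEEE Trans. Inform. Theory}, 64(5), 2018. arXiv:1501.04867.

\bibitem{RZkey} A.~Romashchenko and M.~Zimand. An operational characterization of mutual information in algorithmic information theory. \emph{J. ACM}, 66(5), 2019. arXiv:1710.05984.

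\bibitem{RZ} A.~Romashchenko and M.~Zimand. On a conditional inequality in Kolmogorov complexity and its applications in communication complexity. arXiv:1905.00164, 2019.

\bibitem{SW} D.~Slepian and J.~K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory}, 19(4), 1973.

\bibitem{Vit} P.~Vit\'anyi. Information distance in multiples. \emph{IEEE Trans. Inform. Theory}, 57(4), 2011.

\bibitem{WWW} A.~D. Wyner, J.~K. Wolf and F.~M.~J. Willems. Communicating via a processing broadcast satellite. \emph{IEEE Trans. Inform. Theory}, 48(6), 2002.

\bibitem{Zim} M.~Zimand. Kolmogorov complexity version of Slepian--Wolf coding. In \emph{STOC}, 2017.

\end{thebibliography}

\end{document}
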